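\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Centroid Proof of the Optimal Age Threshold for a
Unit Battery with Poisson Energy Arrivals and a Lossless Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Age of Information measures how stale a receiver's knowledge of a
source is. Consider a sensor that harvests energy units as a Poisson
process of rate $\mu$, stores at most one, and sends instantaneous
updates over a lossless channel. Bacinoglu and Uysal-Biyikoglu computed
the average age of every threshold policy for this system, and showed
that the best threshold and its average age both equal
$2W(1/\sqrt2)/\mu$, where $W$ is the Lambert function. We give a short
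proof that uses no renewal theorem, law of large numbers,
differentiation or Lagrange multiplier. The average age is the centroid
of a rectangle joined to an exponential tail. If the threshold sits at
this centroid, then moving it in either direction shifts the centroid
to the right. For the same system, the argument also shows that this
threshold is within $2/\mu^2$ of the best online policy in expected
cumulative age, on every finite horizon.
\end{abstract}

\section{Introduction}

The \emph{Age of Information} at a receiver is the time since its newest
update was generated \cite{Kaul}. When updates are paid for with
harvested energy, keeping the age low can require the sender to wait
even though it could transmit \cite{Ceran,Yates}.

Bacinoglu and Uysal-Biyikoglu \cite{BU} quantified this effect for
Poisson energy arrivals, a unit battery and a lossless channel. Their
main result, Theorem~\ref{main} below, gives the average age as a
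function of the threshold and identifies its minimum. Wu, Yang and Wu
\cite{Wu} found the same threshold concurrently and proved it optimal
among uniformly bounded online policies. Larger batteries were treated
in \cite{Arafa,BSUM18,BSUM19}, and the last two of these papers do not
impose uniform boundedness. Osuna and Newell \cite{ON} obtained a rule of
the same kind much earlier, for holding a vehicle so as to minimize
passenger waiting time.

The proofs of Theorem~\ref{main} known to us have two stages. First, the
renewal-reward theorem, or a ratio lemma fed by the law of large
numbers, turns the average age into $\E[X^2]/(2\E[X])$, where $X$ is an
inter-update duration. Then the ratio is minimized. In \cite{BU}, both
moments are computed and an auxiliary function containing the unknown
minimum is differentiated. In \cite{BSUM18}, a derivative identity
relates the two moments. The compact treatment in \cite[Sec.~3]{Arafa}
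uses Dinkelbach's parametric lemma \cite{Dinkelbach}, a Lagrangian and
complementary slackness.

In this paper, one equation does the work of both stages: the first
moment of a survival function about its own centroid is zero. In the
first stage, this cancels the expected number of updates, whose growth
rate therefore never has to be found. In the second, it reduces the
minimization to the sign of an integrand, with no need to know beforehand
that a minimizer exists. The proof relies only on Fubini's theorem and
on the mean and the memorylessness of the Poisson process.

Several ingredients are borrowed. It is classical that the stationary
age of a renewal process has density proportional to the survival
function \cite[Ch.~XI]{Feller}. The change of variable in
Lemma~\ref{levels} is used by Inoue \emph{et al.} \cite[Lemma~7]{Inoue},
who then pass to a limit through a sample-path renewal theorem. Our sign
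comparison is an instance of the bathtub principle
\cite[Thm.~1.14]{LL}. Subtracting the optimal ratio is Dinkelbach's idea,
which Sun and Cyr \cite{SunCyr} use to show that threshold and optimal
value coincide in a general sampling problem. None of these results is
invoked below.

The contribution is the proof, in particular the cancellation that
replaces renewal theory. Because this step does not need independent
inter-update durations, a few more lines recover the known optimality
among all online policies for the unit-battery lossless system, with an
explicit finite-horizon error (Theorem~\ref{online}). We close with a
short proof of the lower bound in \cite{BU} for general batteries and
erasure channels (Theorem~\ref{lower}).

\section{System Description}

The model is that of \cite{BU}. Energy units arrive as a Poisson process
of rate $\mu>0$ at a battery of capacity $B$. A unit that finds the
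battery full is lost. A transmission uses one unit, takes no time and
carries a fresh sample. At any instant, an arrival is handled before a
transmission, so a unit can be spent as it arrives. Each transmission is
delivered with probability $p\in(0,1]$, independently of everything
else, and there is no feedback. At time $0$ the age is zero and the
battery is empty.\footnote{Theorem~\ref{main} is unchanged if the
battery starts full: the threshold policy then updates at time $\tau$
and continues from the state assumed here.}

Put $t_0=0$, let $t_1\le t_2\le\cdots$ be the delivery times, and write
$X_k=t_{k+1}-t_k$. If there is no delivery after the $k$th, then
$X_k=\infty$ and all later delivery times are infinite. The age is given
by
\[
\Delta(t_k+x)=x,\qquad 0\le x<X_k .
\]

\section{Minimizing Average Age}

The quantity to be minimized is
\[
\bar\Delta=\limsup_{T\to\infty}\frac1T\,\E\int_0^T\Delta(t)\,dt .
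\]

\begin{definition}
A policy is \emph{online} if it never transmits from an empty battery
and its transmission times are stopping times for the history of energy
arrivals. Independent randomization is allowed. For $B=p=1$, the
\emph{threshold policy} with threshold $\tau\in[0,\infty)$ transmits as
soon as the battery is full and $\Delta(t)\ge\tau$.
\end{definition}

We integrate over the value of the age instead of over time.

\begin{lemma}\label{levels}
For any policy, any $T\ge0$ and any real $c$,
\[
\E\int_0^T(\Delta(t)-c)\,dt=\int_0^\infty(x-c)\,n_T(x)\,dx,
\]
where $n_T(x)=\sum_{k\ge0}\Pr(t_k\le T-x,\ X_k>x)$.
\end{lemma}

\begin{proof}
Cut $[0,T]$ at the points $t_k$, substitute $t=t_k+x$ on the $k$th
piece, and take expectations. Fubini's theorem applies because
$|\Delta(t)-c|\le T+|c|$ on $[0,T]$.
\end{proof}

\subsection{Poisson Arrivals}

Recall that, for $y>0$, $W(y)$ is the unique positive solution $z$ of
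$ze^z=y$.

\begin{theorem}[{\cite[Thm.~1]{BU}}]\label{main}
Let $B=p=1$. The threshold policy with threshold $\tau\ge0$ has average
age
\begin{equation}\label{formula}
\bar\Delta(\tau)=\frac12\,
\frac{\tau^2+\bigl(\frac{2}{\mu^2}+\frac{2\tau}{\mu}\bigr)e^{-\mu\tau}}
{\tau+\frac1\mu e^{-\mu\tau}} .
\end{equation}
The unique minimizer is $\theta=2W(1/\sqrt2)/\mu$, and
$\bar\Delta(\theta)=\theta$.
\end{theorem}

\begin{proof}
Let $R_k$ be the wait from $t_k$ to the next energy arrival. By
memorylessness at the stopping time $t_k$, it is exponential with rate
$\mu$ and independent of $t_k$. Each update empties the battery, so
$X_k=\max(\tau,R_k)$ has survival function
\[
w_\tau(x)=\Pr(X_k>x)=
\begin{cases}
1, & 0\le x<\tau,\\
e^{-\mu x}, & x\ge\tau .
\end{cases}
\]
The region under $w_\tau$ consists of a rectangle, with area $\tau$ and
centroid at $x=\tau/2$, and an exponential tail, with area
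$e^{-\mu\tau}/\mu$ and centroid at $x=\tau+1/\mu$. The right side of
\eqref{formula} is the area-weighted mean of these two positions. It is
therefore the centroid $c$ of the whole region:
\begin{equation}\label{balance}
\int_0^\infty(x-c)\,w_\tau(x)\,dx=0 .
\end{equation}

\emph{The average age is $c$.} For real $s$, let
$m(s)=\sum_{k\ge0}\Pr(t_k\le s)$. Each interval $(t_k,t_{k+1}]$ contains
an energy arrival, so the number of $t_k$ in a time window exceeds the
number of arrivals there by at most one. Thus
\begin{equation}\label{window}
|m(s)-m(s')|\le1+\mu|s-s'| .
\end{equation}
Since $X_k$ is independent of $t_k$, we have $n_T(x)=w_\tau(x)m(T-x)$.
By \eqref{balance}, subtracting a constant from $m$ does not change the
integral in Lemma~\ref{levels}, so
\begin{multline}\label{cancel}
\E\int_0^T(\Delta(t)-c)\,dt\\
=\int_0^\infty(x-c)\,w_\tau(x)\,[m(T-x)-m(T-c)]\,dx .
\end{multline}
The bracket is at most $1+\mu|x-c|$ in absolute value and $w_\tau$
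decays exponentially, so \eqref{cancel} is bounded uniformly in $T$.
Dividing by $T$ proves \eqref{formula}.

\emph{The minimum.} The centroid lies at the threshold exactly when the
rectangle and the tail balance about that point:
\begin{equation}\label{root}
\tau\cdot\frac{\tau}{2}=\frac{e^{-\mu\tau}}{\mu}\cdot\frac1\mu .
\end{equation}
This says $(\mu\tau/2)e^{\mu\tau/2}=1/\sqrt2$, that is, $\tau=\theta$.
Hence $\bar\Delta(\theta)=\theta$. Raising the threshold from $\theta$
adds area, all of it to the right of $\theta$. Lowering it removes area,
all of it to the left of $\theta$. So for $\tau\ne\theta$, by
\eqref{balance},
\[
(\bar\Delta(\tau)-\theta)\int_0^\infty\! w_\tau\,dx
=\int_0^\infty\!(x-\theta)(w_\tau-w_\theta)\,dx>0 .\qedhere
\]
\end{proof}

\begin{corollary}[{\cite{BU}}]
For $B=p=1$, the optimal threshold gives average age
$\theta\approx0.901/\mu$, against $1/\mu$ for $\tau=0$. Its mean
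inter-update duration is the area under $w_\theta$, namely
$\theta+e^{-\mu\theta}/\mu\approx1.307/\mu$.
\end{corollary}

The same comparison applies when the competing policy is not of
threshold type. No stationarity or moment assumption is needed.

\begin{theorem}\label{online}
Let $B=p=1$ and $K=2\theta^2+\mu\theta^3/3\approx1.87/\mu^2$. For every
$T\ge0$, every online policy satisfies
\[
\E\int_0^T\Delta(t)\,dt\ \ge\ \theta T-K,
\]
while the threshold policy with threshold $\theta$ satisfies
$\E\int_0^T\Delta(t)\,dt\le\theta T$. In particular, the latter minimizes
$\bar\Delta$ among online policies.
\end{theorem}

\begin{proof}
Define $m$ for the given policy as above. The argument for
\eqref{window} is unchanged. On $\{t_k<\infty\}$ we have $X_k\ge R_k$,
so memorylessness gives
\[
e^{-\mu x}\,m(T-x)\le n_T(x)\le m(T-x).
\]
Using the upper bound for $x<\theta$ and the lower bound for
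$x\ge\theta$,
\[
(x-\theta)\,n_T(x)\ge(x-\theta)\,w_\theta(x)\,m(T-x),
\]
with equality for the threshold $\theta$. Lemma~\ref{levels} and
\eqref{balance} now give $\E\int_0^T\Delta(t)\,dt\ge\theta T+I$, again
with equality for that threshold, where
\[
I=\int_0^\infty(x-\theta)\,w_\theta(x)\,[m(T-x)-m(T-\theta)]\,dx .
\]
As $m$ is nondecreasing, the integrand is nonpositive and $I\le0$. By
\eqref{window} with $y=|x-\theta|$, and then \eqref{root},
\begin{align*}
-I&\le\int_0^\theta\! y(1+\mu y)\,dy
+e^{-\mu\theta}\!\int_0^\infty\! y(1+\mu y)e^{-\mu y}\,dy\\
&=\frac{\theta^2}{2}+\frac{\mu\theta^3}{3}
+\frac{3e^{-\mu\theta}}{\mu^2}=K .\qedhere
\end{align*}
\end{proof}

Lemma~\ref{levels} also gives the lower bound stated for threshold
policies in \cite[Thm.~2]{BU}, without a reduction to the lossless
channel.

\begin{theorem}\label{lower}
For any $1\le B\le\infty$ and $0<p\le1$, every online policy has
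$\bar\Delta\ge1/(2p\mu)$.
\end{theorem}

\begin{proof}
The expected number of transmissions by time $T$ is at most $\mu T$, and
each is delivered with probability $p$. Hence $0\le n_T(x)\le1+p\mu T$.
Take $c=1/(p\mu)$ in Lemma~\ref{levels} and discard the nonnegative
contribution of $x>c$:
\[
\E\int_0^T\Delta(t)\,dt\ge cT-(1+p\mu T)\frac{c^2}{2}
=\frac{T}{2p\mu}-\frac{c^2}{2}.
\]
Divide by $T$ and let $T\to\infty$.
\end{proof}

For $p<1$, Feng and Yang \cite{Feng} obtain the larger bound
$(2-p)/(2p\mu)$ over a class of bounded policies without feedback.

\end{document}
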